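# The Exact Worst-Case Error of Fixed-Rank Nyström Approximation

Claude

*Autonomous unpublished manuscript*

**Abstract.** A positive-semidefinite (psd) matrix can be approximated from a $k$-column Gaussian sketch by truncating its Nyström approximation to rank $r$. Tropp, Yurtsever, Udell, and Cevher bounded the expected error of this method in the Schatten 1- and $\infty$-norms. This paper determines the worst-case *distribution* of the error. In all unitarily invariant norms at once, the excess over the best rank-$r$ error is at most the sum of the trailing eigenvalues times the norm of one $r\times r$ inverse Wishart matrix. In every Schatten norm, the resulting expectation bound and all the resulting tail bounds are optimal, and no other oblivious test matrix improves them. The proof rests on a truncation inequality that needs no spectral gap and on a stochastic ordering of Wishart matrices.

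## 1 Motivation

Streaming covariance estimation and storage-optimal semidefinite programming both produce a psd matrix that is too large to keep. One stores a random linear sketch and extracts a low-rank approximation at the end [18]. Two features of this setting call for a precise error analysis.

**The Sketch Size Is Fixed in Advance.** A sketch cannot be enlarged after the data have passed. Its size must come from an a priori bound, so slack in the bound costs storage.

**There Is Only One Trial.** An unlucky sketch cannot be redrawn. The user therefore needs the probability of a large error, in the norm that the application dictates.

We give the exact worst-case answer to both questions for the algorithm of [18].

### 1.1 Notation and Background

Let $\mathbb F$ be $\mathbb R$ or $\mathbb C$. Put $(\alpha,b)=(1,\frac12)$ in the real case and $(\alpha,b)=(0,1)$ in the complex case. We write $\preceq$ for the psd order and $X_+$ for the positive part of a Hermitian matrix. A scalar added to a matrix means a multiple of the identity.

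The symbol $\|\cdot\|$ denotes any unitarily invariant norm, that is, a symmetric norm of the singular values padded with zeros. The Schatten $p$-norm is $\|\cdot\|_p$, and $\|\cdot\|_{(m)}$ is the sum of the $m$ largest singular values. We write $[\![X]\!]_r$ for any $r$-truncated SVD. The input $A$ has eigenvalues $\lambda_1\ge\dots\ge\lambda_n\ge0$ and tail sums
$$\tau_\varrho=\sum\nolimits_{i>\varrho}\lambda_i=\|A-[\![A]\!]_\varrho\|_1 .$$

A *Gaussian* matrix has independent entries with density proportional to $e^{-b|z|^2}$. For Gaussian $G\in\mathbb F^{r\times\nu}$, the law of $GG^*$ is $\mathrm{Wishart}(r,\nu)$.

For random Hermitian matrices, $X\preceq_{\rm st}Y$ means that some coupling satisfies $X\preceq Y$ almost surely. This relation passes to limits in distribution, because the couplings are tight and the psd cone is closed.

## 2 Fixed-Rank Nyström Approximation and Its Error

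**The Approximation.** Let $A\in\mathbb F^{n\times n}$ be psd, and let $\Omega\in\mathbb F^{n\times k}$ be a test matrix. From the sketch $Y=A\Omega$, form
$$\hat A=Y(\Omega^*Y)^\dagger Y^*\qquad\text{and}\qquad \hat A_r=[\![\hat A]\!]_r .\tag{2.1}$$
We have $\hat A=A^{1/2}PA^{1/2}$, where $P$ is the orthogonal projector onto $\operatorname{range}(A^{1/2}\Omega)$ [7]. Hence $0\preceq\hat A_r\preceq\hat A\preceq A$, and only the range of $\Omega$ matters. A stable implementation appears in [18].

**Error Bounds: Prior Art.** For a Gaussian or uniformly random orthonormal test matrix, the main theorem of Tropp et al. [18, Thm. 4.1] states that
$$\mathbb E\|A-\hat A_r\|_p\le\|A-[\![A]\!]_r\|_p+\frac{r}{k-r-\alpha}\,\tau_r\qquad\text{for }p\in\{1,\infty\}.\tag{2.2}$$

The principal later refinements concern the untruncated matrix $\hat A$. For $\mathbb F=\mathbb R$ and $2\le r\le k-2$, Frangella, Tropp, and Udell [6, Prop. 2.2] obtain
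$$\mathbb E\|A-\hat A\|_\infty\le\Big(1+\frac{2r}{k-r-1}\Big)\lambda_{r+1}+\frac{2e^2k}{(k-r)^2-1}\,\tau_r .\tag{2.3}$$
Bounds of this type for other Schatten norms, along with tail bounds, appear in [14, 17]. Epperly and Webber [5, Thm. 3.6] find the sharp bound for $\mathbb E\|A-\hat A\|_1$. For full-rank $A$, it is $(n-k)/(n-r)$ times the right side of (2.2).

**Summary of Contributions.**

1. We dominate the error of $\hat A_r$, in all unitarily invariant norms, by one random matrix whose law depends only on $r$, $k$, and the field (Theorem 3.1).
2. We prove that this law is exactly the worst case in every Schatten norm (Theorem 3.2).
3. We give explicit bounds that exploit spectral decay. They strengthen both cases of (2.2), and the Schatten $\infty$-norm coefficient falls by a factor of order $r$ when $k\ge2r$ (Theorem 3.3).

To our knowledge, the optimal constants for $p>1$ and the optimal tail bounds were unknown even without truncation.

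**Related Work.** Witten and Candès [21] identify a **worst-case distribution** for the spectral error of the untruncated randomized SVD, normalized by the first discarded singular value. Our normalization is the tail sum, so we must compare spectra that are not ordered entrywise. Our lower bound uses the two-level inputs of [5, 21], and its minimax formulation follows [5]. Wang and Townsend [20] derive the law of the largest principal angle of a Gaussian range finder and bound it using tail sums.

The effect of **truncation** on the Schatten 1- and 2-norm errors is studied in [9, 15, 18]. Saibaba [16] treats the truncated randomized SVD in unitarily invariant norms, with a factor that depends on a spectral gap. Parallel sums [1], which enter our truncation argument, were used to analyze the randomized SVD in [17].

Our Wishart comparison uses the known principle that **Dyson Brownian motion** preserves the ordering of gaps [11, 19]. The preprint [22] uses an order-preserving diffusion for a different comparison, between noncentral Wishart matrices.

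## 3 Theoretical Results

**The Worst-Case Law.** The main result is an almost sure inequality.

**Theorem 3.1 (Fixed-Rank Nyström: Domination).** *Assume $1\le r\le k\le n$. Let $A\in\mathbb F^{n\times n}$ be psd, and let $\Omega$ be Gaussian or uniformly random orthonormal. On an extension of the probability space, there is a matrix $W\sim\mathrm{Wishart}(r,k)$ such that, almost surely, every unitarily invariant norm satisfies*
$$\|A-\hat A_r\|\le\|A-[\![A]\!]_r\|+\|W^{-1}\|\cdot\|A-[\![A]\!]_r\|_1 .\tag{3.1}$$

To state the converse, define the normalized excess error of an input with $\tau_r>0$:
$$\xi(A)=\frac{\|A-\hat A_r\|-\|A-[\![A]\!]_r\|}{\tau_r}\ \ge 0.$$

**Theorem 3.2 (Fixed-Rank Nyström: Optimality).** *Fix $1\le r\le k$, and let $W\sim\mathrm{Wishart}(r,k)$. Let $\|\cdot\|$ be a Schatten $p$-norm with $1\le p\le\infty$, or any unitarily invariant norm with $\|I_N\|=o(N)$. For Gaussian or uniformly random orthonormal test matrices, and every $t\ge0$,*
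$$\sup_{n,A}\ \mathbb P\{\xi(A)>t\}=\mathbb P\{\|W^{-1}\|>t\}\qquad\text{and}\qquad\sup_{n,A}\ \mathbb E\,\xi(A)=\mathbb E\|W^{-1}\| .\tag{3.2}$$
*For any other distributions of full-rank $n\times k$ test matrices that do not depend on $A$, both suprema are at least this large.*

The proofs are in Apps. A.5 and A.6. Since $\mathbb E\|W^{-1}\|_1=r/(k-r-\alpha)$, Theorem 3.1 contains (2.2). Theorem 3.2 shows that the coefficient in (2.2) is the best dimension-free one for $p=1$. It is suboptimal for $p=\infty$ whenever $r\ge2$.

**Explicit Constants and Spectral Decay.** Part of the sketch size can be traded for a shorter tail sum.

**Theorem 3.3 (Fixed-Rank Nyström: Explicit Bounds).** *In the setting of Theorem 3.1, fix an integer $\varrho$ with $r\le\varrho\le k$. Then (3.1) also holds with last term $\|W^{-1}\|\,\tau_\varrho$, where $W\sim\mathrm{Wishart}(r,k-\varrho+r)$. If $\varrho<k-\alpha$, then*
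$$\mathbb E\|A-\hat A_r\|_1\le\|A-[\![A]\!]_r\|_1+\frac{n-k}{n-\varrho}\cdot\frac{r}{k-\varrho-\alpha}\,\tau_\varrho,\tag{3.3}$$
*and every unitarily invariant norm satisfies*
$$\mathbb E\|A-\hat A_r\|\le\|A-[\![A]\!]_r\|+\frac{\|I_r\|}{\big(\sqrt{k-\varrho+r-\alpha}-\sqrt r\big)^2}\,\tau_\varrho .\tag{3.4}$$

The proof is in App. A.5. With $\varrho=r$, we obtain
$$\mathbb E\|A-\hat A_r\|_\infty\le\lambda_{r+1}+\frac{\tau_r}{(\sqrt{k-\alpha}-\sqrt r)^2}.\tag{3.5}$$
By Theorem 3.2 and the Marchenko–Pastur law, this coefficient is asymptotically exact as $r,k\to\infty$ with $r/k$ tending to a limit in $(0,1)$. An expected excess of at most $\varepsilon\tau_r$ is guaranteed once
$$k\ge(\sqrt r+\varepsilon^{-1/2})^2+\alpha,$$
whereas (2.2) asks for $k\ge r+r/\varepsilon+\alpha$.

For $k\ge2r$, the order $\tau_r/k$ already follows from (2.3), at the price of larger coefficients on both terms. The table compares the three bounds for $\mathbb F=\mathbb R$, $r=100$, and $k=401$.

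| Bound | Rank of output | Expected Schatten $\infty$-norm error |
|---|---|---|
| (2.2), from [18] | 100 | $\lambda_{101}+0.333\,\tau_{100}$ |
| (2.3), from [6] | 401 | $1.67\,\lambda_{101}+0.065\,\tau_{100}$ |
| (3.5) | 100 | $\lambda_{101}+0.010\,\tau_{100}$ |

For each $\varrho\ge r$, the coefficient of $\tau_\varrho$ in (3.3) is also smaller than the one in the spectral decay bound [18, Thm. 4.2], by a factor of at least $2(k-\alpha)/r$.

**Additional Results.** For real $W\sim\mathrm{Wishart}(r,k)$, the event $\lambda_{\min}(W)^{1/2}\le\sqrt k-\sqrt r-t$ has probability at most $e^{-t^2/2}$ [4, Thm. II.13]. Thus, for $0<t<\sqrt k-\sqrt r$, with probability at least $1-e^{-t^2/2}$, all unitarily invariant norms satisfy
$$\|A-\hat A_r\|\le\|A-[\![A]\!]_r\|+\frac{\|I_r\|\,\tau_r}{(\sqrt k-\sqrt r-t)^2}.$$

Every upper bound above also holds for $\hat A$, because $0\preceq A-\hat A\preceq A-\hat A_r$. The bounds transfer to the truncated randomized SVD [10] of a general matrix $C$ as well. Indeed, if $\Pi$ projects onto $\operatorname{range}(C\Omega)$ and $A=C^*C$, then $C-[\![\Pi C]\!]_r$ has Gram matrix $A-\hat A_r$.

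**Conclusions.** For Schatten norms, Theorems 3.1 and 3.2 leave no room in dimension-free bounds of the form (2.2), either in the mean or at any confidence level. The smallest sketch size that meets such a guarantee can be read from the law of one $r\times r$ random matrix.

## A Details of the Theoretical Analysis

We first bound the excess error by one $r\times r$ block of the residual $A-\hat A$. We then show that this block is stochastically largest when the tail of the spectrum is flat and long.

We use three classical facts about Wishart matrices. See [12, Ch. 3] for the real case; the complex case follows in the same way from [8].

- **(W1)** If $G\in\mathbb F^{N\times\nu}$ is Gaussian, $\nu\ge N$, and $\Lambda\succ0$, then $\Lambda^{-1/2}GG^*\Lambda^{-1/2}$ has density proportional to $(\det K)^{b(\nu-N-\alpha)}e^{-b\operatorname{tr}\Lambda K}$. Passing to the eigenvalues $w_i$ introduces the Jacobian $\prod_{i<j}|w_i-w_j|^{2b}$.
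- **(W2)** If $W\sim\mathrm{Wishart}(r,\nu)$ and $\nu>r+\alpha$, then $\mathbb E\operatorname{tr}W^{-1}=r/(\nu-r-\alpha)$.
- **(W3)** If $V\sim\mathrm{Wishart}(d,N)$ with $N\ge d$, and the fixed matrix $Q\in\mathbb F^{r\times d}$ has orthonormal rows, then $(QV^{-1}Q^*)^{-1}\sim\mathrm{Wishart}(r,N-d+r)$.

### A.1 Truncation in Unitarily Invariant Norms

The first ingredient is deterministic, and it applies to any psd approximation from below.

**Theorem A.1 (Truncation).** *Let $0\preceq B\preceq A$. Let the columns of $U\in\mathbb F^{n\times r}$ be orthonormal eigenvectors of $A$ for $\lambda_1,\dots,\lambda_r$. Every unitarily invariant norm satisfies*
$$\|A-[\![B]\!]_r\|\le\|A-[\![A]\!]_r\|+\|U^*(A-B)U\| .$$

*Proof.* Choose a basis in which $A=\operatorname{diag}(\Lambda_1,\Lambda_2)$ and $U$ consists of the first $r$ coordinate vectors. Partition all matrices accordingly. Write $B_r=[\![B]\!]_r$, $E=A-B$, and $M=A-B_r$. If $\lambda_r=0$, then $B_r=B$ and $M=E_{11}\oplus0$, so the claim holds. Assume that $\lambda_r>0$.

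Fix $m\ge1$, $0<\gamma<\lambda_r$, and $\eta>0$. Put $\kappa=\operatorname{tr}(E_{11}-\eta)_+$. We will prove that
$$\|M\|_{(m)}\le m\gamma+\operatorname{tr}(\Lambda_2-\gamma)_++m\eta+\kappa .\tag{A.1}$$

This suffices. A psd matrix $X$ satisfies $\|X\|_{(m)}=mt+\operatorname{tr}(X-t)_+$ at $t=\lambda_m(X)$, where the eigenvalues are padded with zeros. Letting $\gamma\to\lambda_m(\Lambda_2)$ and $\eta\to\lambda_m(E_{11})$ therefore gives
$$\|M\|_{(m)}\le\|\Lambda_2\|_{(m)}+\|E_{11}\|_{(m)}\qquad\text{for all }m.$$
Thus the eigenvalue sequence of $M$ is weakly majorized by the sum of the decreasing eigenvalue sequences of $\Lambda_2$ and $E_{11}$. Fan's dominance theorem [3, Sec. IV.2] and the triangle inequality then give the result.

**Step 1: Remove the spectrum below $\gamma$.** Let $\bar A=\gamma+(A-\gamma)_+$, and define
$$R=(I-\gamma\bar A^{-1})^{1/2}=\operatorname{diag}(R_1,R_2),\qquad D=\Lambda_1-\gamma\succ0 .$$
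Then $RAR=(A-\gamma)_+$ and $R_1^2=\varphi(D)$, where $\varphi(X)=(I+\gamma X^{-1})^{-1}$.

If $0\preceq X\preceq A$, then $X\preceq\bar A$, so $X^{1/2}\bar A^{-1}X^{1/2}\preceq I$. Equivalently,
$$X\preceq\gamma+X^{1/2}R^2X^{1/2}.\tag{A.2}$$

Set $Z=RB_rR$ and $\Sigma=Z_{11}$. Taking $X=M$ in (A.2) yields $\|M\|_{(m)}\le m\gamma+\|RMR\|_{(m)}$.

The norm of a psd matrix $X$ is at most the sum of the norms of its two diagonal blocks. To see this, write $X=X^{1/2}UU^*X^{1/2}+X^{1/2}(I-UU^*)X^{1/2}$ and use the triangle inequality. Applying this fact to $RMR=(A-\gamma)_+-Z$, we get
$$\|M\|_{(m)}\le m\gamma+\|D-\Sigma\|_{(m)}+\operatorname{tr}(\Lambda_2-\gamma)_+-\operatorname{tr}Z_{22}.\tag{A.3}$$

It remains to construct a matrix $D_\star$ with
$$D_\star\succeq D,\qquad D_\star\succeq\Sigma+\eta,\qquad\operatorname{tr}D_\star\le\operatorname{tr}Z+r\eta+\kappa .\tag{A.4}$$
Indeed, we then have $0\preceq D-\Sigma\preceq\eta+(D_\star-\Sigma-\eta)$. The last matrix is psd, with trace at most $\operatorname{tr}Z_{22}+\kappa$. So $\|D-\Sigma\|_{(m)}\le m\eta+\operatorname{tr}Z_{22}+\kappa$, and (A.3) implies (A.1).

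**Step 2: Two matrix inequalities.** Let $\theta=(\lambda_r(B)-\gamma)_+$. Taking $X=B_r$ in (A.2) shows that $\lambda_r(Z)\ge\theta$. Since $Z$ is psd with rank at most $r$,
$$Z^2-\theta Z\succeq0\qquad\text{and}\qquad\operatorname{tr}(Z-\theta)_+=\operatorname{tr}Z-r\theta .\tag{A.5}$$
Define $C=(Z^2-\theta Z)_{11}$. Then $C\succeq0$ and $C\succeq\Sigma(\Sigma-\theta)$.

The eigenvalues of $B$ that truncation discards lie in $[0,\gamma+\theta]$. Therefore
$$B^2-(\gamma+\theta)B\preceq B_r^2-(\gamma+\theta)B_r\preceq B_rR^2B_r-\theta B_r .$$
The second relation is (A.2) for $X=B_r$, multiplied on both sides by $B_r^{1/2}$.

Multiply this display on both sides by $R$, take the leading block, and use $(B^2)_{11}\succeq B_{11}^2$. With $S_1=R_1B_{11}R_1$, the result is
$$S_1^2+\gamma S_1D^{-1}S_1-(\gamma+\theta)S_1\preceq C .$$

For psd matrices $S,F$ with $S+F\succ0$, the parallel sum is $S:F=S-S(S+F)^{-1}S$. It is psd and increasing in both arguments, because
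$$x^*(S:F)x=\min_{y+z=x}\,(y^*Sy+z^*Fz).$$
Put $F_1=R_1E_{11}R_1$ and $K=R_1(E_{11}-\eta)_+R_1$. Then $S_1+F_1=D$, and
$$S_1^2\preceq C+\theta S_1+\gamma(S_1:F_1),\qquad F_1\preceq\eta\,\varphi(S_1+F_1)+K .\tag{A.6}$$

**Step 3: A second pair.** Define the following commuting functions of $\Sigma$:
$$D_0=\Sigma+\eta,\qquad F_0=\eta\,\varphi(D_0),\qquad S_0=D_0-F_0=\Sigma+\eta\gamma(D_0+\gamma)^{-1}.$$
They satisfy $S_0\succ\Sigma$ and $\gamma(S_0:F_0)=S_0(S_0-\Sigma)$. Enlarge $C$ to
$$C'=C+(S_0-\Sigma)(\Sigma-\theta)_+ .$$
Then $C'\succeq C$ and $C'\succeq S_0(\Sigma-\theta)$. The latter relation gives $S_0^2\preceq C'+\theta S_0+\gamma(S_0:F_0)$. Hence both $(S_0,F_0)$ and $(S_1,F_1)$ satisfy (A.6) with $C'$ in place of $C$.

**Step 4: A common upper bound.** On pairs of psd matrices with positive-definite sum, ordered componentwise, consider the continuous map
$$\mathcal T(S,F)=\Big(\big[C'+\theta S+\gamma(S:F)\big]^{1/2},\ \ \eta\,\varphi(S+F)+K\Big).$$
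The square root and $\varphi$ are operator monotone. So $\mathcal T$ is increasing, and $(S_j,F_j)\preceq\mathcal T(S_j,F_j)$ for $j=0,1$.

For large $L$, the pair $(LI,LI)$ dominates both of these pairs and also its own image. Its iterates under $\mathcal T$ therefore decrease while remaining above both pairs. They converge to a fixed point $(S_\star,F_\star)$. The matrix $D_\star=S_\star+F_\star$ has the first two properties in (A.4).

**Step 5: The trace of $D_\star$.** Multiply the identity $S_\star^2=C'+\theta S_\star+\gamma(S_\star:F_\star)$ by $S_\star^{-1}$ and take the trace:
$$\operatorname{tr}S_\star=\operatorname{tr}(S_\star^{-1}C')+r\theta+\gamma\operatorname{tr}(D_\star^{-1}F_\star).$$
Add $\operatorname{tr}F_\star$ and substitute $F_\star=\eta\varphi(D_\star)+K$. Since $S_\star\succeq S_0$ and $\varphi(D_\star)^{-1}\preceq\varphi(D)^{-1}=R_1^{-2}$,
$$\operatorname{tr}D_\star=\operatorname{tr}(S_\star^{-1}C')+r\theta+\operatorname{tr}\big(\varphi(D_\star)^{-1}F_\star\big)\le\operatorname{tr}(S_0^{-1}C')+r\theta+r\eta+\kappa .\tag{A.7}$$

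Take an orthonormal eigenbasis $(q_i)$ of $\Sigma$. Let $\sigma_i<s_i$ be the corresponding eigenvalues of $\Sigma$ and $S_0$, and put $c_i=q_i^*Cq_i$. Extend each $q_i$ by zeros to $\mathbb F^n$.

If $\sigma_i=0$, then $Zq_i=0$, and so $q_i^*C'q_i=0$. If $\sigma_i>0$, the bound $c_i\ge\sigma_i(\sigma_i-\theta)_+$ gives
$$\frac{q_i^*C'q_i}{s_i}=\frac{c_i+(s_i-\sigma_i)(\sigma_i-\theta)_+}{s_i}\le\frac{c_i}{\sigma_i}=y_i^*(Z-\theta)y_i,\qquad y_i=\frac{Z^{1/2}q_i}{\sqrt{\sigma_i}} .$$
The vectors $y_i$ are orthonormal. Summing and using (A.5), we find that $\operatorname{tr}(S_0^{-1}C')\le\operatorname{tr}Z-r\theta$. Together with (A.7), this proves the last property in (A.4). ∎

### A.2 A Stochastic Ordering of Wishart Matrices

**Theorem A.2 (Wishart Comparison).** *Let $\Lambda\in\mathbb F^{N\times N}$ be positive definite with $\operatorname{tr}\Lambda=N$. If $G\in\mathbb F^{N\times d}$ is Gaussian and $d\le N+\alpha$, then*
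$$G^*G\preceq_{\rm st}G^*\Lambda^{-1}G .$$

The proof uses two standard facts about diffusions.

- **(D1)** For $b\ge\frac12$, the system $dX_i=\sqrt2\,dB_i+2b\sum_{j\ne i}(X_i-X_j)^{-1}dt$, started from distinct points, has a unique global strong solution without collisions [2, Lem. 4.3.3, after rescaling time]. By Girsanov's theorem and local pathwise uniqueness, this remains true when a bounded smooth drift is added.
- **(D2)** Let $\pi$ be a smooth positive probability density on a connected open subset of a Euclidean space. If the diffusion $dX=\sqrt2\,dB+\nabla\log\pi(X)\,dt$ stays in this set for all time, then its law converges to $\pi$ from every starting point. Indeed, $\pi$ is reversible and the transition densities are positive, so Doob's theorem applies [13, Thm. 4.2.1].

*Proof.* The case $N=1$ is trivial, so let $N\ge2$. Principal submatrices preserve the psd order, so we may take $d=N+\alpha$.

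Both random matrices are invariant in law under orthogonal or unitary conjugation. It therefore suffices to couple their ordered nonzero eigenvalues so that one list dominates the other. We can then give both matrices the same independent Haar eigenbasis.

**Step 1: Split off the smallest eigenvalue.** The nonzero eigenvalues $w_1>\dots>w_N>0$ of $G^*\Lambda^{-1}G$ are those of $\Lambda^{-1/2}GG^*\Lambda^{-1/2}$. Our choice of $d$ removes the determinant from (W1). Their density is thus proportional to
$$e^{-b\sum_iw_i+H(w)}\prod_{i<j}(w_i-w_j)^{2b},\qquad H(w)=\log\int e^{-b\operatorname{tr}[(\Lambda-I)V\operatorname{diag}(w)V^*]}\,dV,$$
where $dV$ is Haar probability measure. For $G^*G$, the same formula holds with $H=0$.

The function $H$ is smooth, symmetric, and convex on $\mathbb R^N$, with bounded gradient. Symmetry and convexity imply that
$$\partial_iH(w)\ge\partial_{i+1}H(w)\quad\text{whenever }w_i>w_{i+1}.\tag{A.8}$$
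Because $\operatorname{tr}(\Lambda-I)=0$, adding a constant to all the $w_i$ does not change $H$.

Let $x_i=w_i-N^{-1}\sum_jw_j$. The linear map $w\mapsto(w_N,x)$ takes the domain of $w$ bijectively onto $(0,\infty)\times\mathcal C$, where
$$\mathcal C=\{x:x_1>\dots>x_N,\ \textstyle\sum_ix_i=0\}.$$
Since $\sum_iw_i=N(w_N-x_N)$, the density factors. The variable $w_N$ is exponential with rate $bN$, regardless of $\Lambda$. It is independent of $x$, which has density
$$\pi_H(x)\propto e^{bNx_N+H(x)}\prod_{i<j}(x_i-x_j)^{2b}.$$

Write $g_i(x)=x_i-x_{i+1}$ for the gaps, so that $w_i=w_N+\sum_{j\ge i}g_j$. We only need to couple $X\sim\pi_0$ and $Y\sim\pi_H$ so that $g(X)\le g(Y)$ entrywise.

**Step 2: Compare the gaps.** Within the hyperplane $\sum_ix_i=0$, the gradient of $\log\pi_H$ has coordinates
$$2b\sum_{j\ne i}\frac1{x_i-x_j}+b\,(N\mathbf 1_{i=N}-1)+\partial_iH(x).$$
Run the diffusions $X_t$ and $Y_t$ of (D2) for $\pi_0$ and $\pi_H$, from the same point and with the same Brownian motion. The drifts are translation invariant, so these processes are centered versions of processes covered by (D1). They remain in $\mathcal C$.

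For $X$, the drift of the $i$th gap is
$$f_i(g)=\frac{4b}{g_i}-2b\sum_{j\ne i,i+1}\frac{g_i}{|x_i-x_j|\,|x_{i+1}-x_j|}-bN\mathbf 1_{i=N-1}.$$
Each distance in a denominator is a sum of gaps. Hence $\partial f_i/\partial g_l\ge0$ for $l\ne i$. For $Y$, the drift has the extra term $\partial_iH-\partial_{i+1}H$, which is nonnegative by (A.8).

The noise cancels in $\delta(t)=g(X_t)-g(Y_t)$, and so
$$\dot\delta_i\le\sum\nolimits_lJ_{il}(t)\,\delta_l,\qquad\delta(0)=0.$$
Here $J(t)$ is the average of the Jacobian of $f$ over the segment joining the two gap vectors. It is continuous in $t$, and its off-diagonal entries are nonnegative. Consequently,
$$\frac{d}{dt}\sum\nolimits_i(\delta_i)_+^2\le2\sum\nolimits_{i,l}|J_{il}|\,(\delta_i)_+(\delta_l)_+ .$$
Grönwall's inequality gives $\delta(t)\le0$ for all $t$. By (D2), any subsequential weak limit of $(X_t,Y_t)$ as $t\to\infty$ is the required coupling. ∎

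### A.3 The Leading Block of the Nyström Residual

Fix $r\le\varrho\le k$. For $n>k$, put $N=n-\varrho$ and define
$$T_n=N^{-1}\,\Gamma_1(\Gamma_2^*\Gamma_2)^{-1}\Gamma_1^*,$$
where $\Gamma_1\in\mathbb F^{r\times(n-k)}$ and $\Gamma_2\in\mathbb F^{N\times(n-k)}$ are independent Gaussian matrices.

**Proposition A.3 (Leading Block).** *Let $W\sim\mathrm{Wishart}(r,k-\varrho+r)$. Then $T_n\to W^{-1}$ in distribution as $n\to\infty$. In the setting of Theorem 3.1, with $n>k$ and $U$ as in Theorem A.1,*
$$U^*(A-\hat A)U\preceq_{\rm st}\tau_\varrho T_n\qquad\text{and}\qquad U^*(A-\hat A)U\preceq_{\rm st}\tau_\varrho W^{-1}.$$

*Proof.* For $n-k\ge r$, write $\Gamma_1=(\Gamma_1\Gamma_1^*)^{1/2}Q$, and apply (W3) conditionally on $\Gamma_1$. This shows that $T_n$ has the law of
$$(\Gamma_1\Gamma_1^*/N)^{1/2}\,W^{-1}\,(\Gamma_1\Gamma_1^*/N)^{1/2},$$
with $W$ independent of $\Gamma_1$. The convergence follows from the law of large numbers.

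Next, assume that $A\succ0$. The range of $\Omega$ is uniformly distributed, so we may take $A$ diagonal, with $U$ the first $r$ coordinate vectors. The orthogonal complement of $\operatorname{range}(\Omega)$ is also uniform, so we may represent it as the range of a Gaussian matrix $\Gamma\in\mathbb F^{n\times(n-k)}$.

The columns of $A^{-1/2}\Gamma$ span the orthogonal complement of $\operatorname{range}(A^{1/2}\Omega)$. Thus
$$E:=A-\hat A=A^{1/2}(I-P)A^{1/2}=\Gamma(\Gamma^*A^{-1}\Gamma)^{-1}\Gamma^*.\tag{A.9}$$
Let $\Gamma_1$ and $\Gamma_2$ be the first $r$ and the last $N$ rows of $\Gamma$. Set $\Lambda=(N/\tau_\varrho)\operatorname{diag}(\lambda_{\varrho+1},\dots,\lambda_n)$, which has trace $N$. Dropping the contribution of the first $\varrho$ rows to $\Gamma^*A^{-1}\Gamma$ gives
$$E_{11}\preceq\frac{\tau_\varrho}{N}\,\Gamma_1(\Gamma_2^*\Lambda^{-1}\Gamma_2)^{-1}\Gamma_1^*.$$
Since $n-k\le N$, Theorem A.2 applies to $\Gamma_2$. Inversion reverses the psd order, and $\Gamma_1$ is independent of $\Gamma_2$. We conclude that $E_{11}\preceq_{\rm st}\tau_\varrho T_n$.

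For singular $A$, use the identity
$$x^*Ex=\min_y\,(x-\Omega y)^*A(x-\Omega y).$$
It shows that the residual of $A+\epsilon I$ decreases to the residual of $A$ as $\epsilon\downarrow0$. The first comparison passes to this limit.

Finally, take $\Omega$ Gaussian, pad $A$ with zeros to dimension $n'>n$, and append Gaussian rows to $\Omega$. Neither $E_{11}$ nor $\tau_\varrho$ changes. Hence $E_{11}\preceq_{\rm st}\tau_\varrho T_{n'}$ for every $n'>n$. Letting $n'\to\infty$ gives the second comparison. ∎

### A.4 The Expected Norm of an Inverse Wishart Matrix

The next estimate follows from integration by parts against the eigenvalue density, in the manner of the Stein–Haff identities.

**Proposition A.4 (Inverse Wishart Norm).** *If $W\sim\mathrm{Wishart}(r,\nu)$ and $a=\nu-r-\alpha>0$, then*
$$\mathbb E\|W^{-1}\|_\infty\le(\sqrt{a+r}-\sqrt r)^{-2}.$$

*Proof.* Order the eigenvalues as $0<w_1<\dots<w_r$. By (W1), their density $\pi$ satisfies
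$$\partial_i\log\pi=b\Big(\frac a{w_i}-1+\sum_{j\ne i}\frac2{w_i-w_j}\Big).$$
Put $x=w_1$ and $t_i=(w_i-x)^{-1}$ for $i\ge2$. Let $u=\sum_it_i$ and $v=\sum_it_i^2$. Consider the vector field
$$\psi_1=\frac{xu}2+\frac{b^{-1}+x-a}4,\qquad\psi_i=-xt_i\quad(i\ge2).$$

Since $2b\in\{1,2\}$, each $\psi_i\pi$ is a polynomial times $\prod_jw_j^{ba}e^{-bw_j}$ on the ordered domain. It is continuous up to the boundary, decays exponentially, and has integrable derivatives.

The field $\psi\pi$ vanishes on the face $w_1=0$ and on the faces $w_i=w_{i+1}$ with $i\ge2$. On the face $w_1=w_2$, the outward flux is a positive multiple of $(\psi_1-\psi_2)\pi$, whose boundary value is $\lim\frac32xt_2\pi\ge0$. By the divergence theorem, $\int\operatorname{div}(\psi\pi)\ge0$.

We compute the divergence using the identities
$$\frac{xt_i}{w_i}=t_i-\frac1{w_i}\qquad\text{and}\qquad\sum_{i\ne j;\ i,j\ge2}\frac{2t_i}{w_i-w_j}=v-u^2 .$$
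The result is
$$\begin{aligned}
\pi^{-1}\partial_1(\psi_1\pi)&=\frac{xv}2+\frac a{4x}+bu(a-x)-bxu^2-\frac{b(a-x)^2}{4x},\\
\pi^{-1}\sum_{i\ge2}\partial_i(\psi_i\pi)&=(1-3b)xv-bu(a-x)+bxu^2+ba\sum_{i\ge2}\frac1{w_i}.
\end{aligned}$$
Because $b\ge\frac12$, the sum of these expressions is at most $ba\operatorname{tr}W^{-1}-b(a-x)^2/(4x)$. Taking expectations and using (W2), we obtain
$$\mathbb E\big[(a-x)^2/x\big]\le4r .$$

Let $\mu=\mathbb E\,x^{-1}$, which is finite by (W2). Jensen's inequality gives $\mathbb Ex\ge1/\mu$, so $(a\mu-1)^2\le4r\mu$. Hence $a\mu-2\sqrt{r\mu}-1\le0$. Solving this quadratic inequality in $\sqrt\mu$ yields $\sqrt\mu\le(\sqrt{a+r}-\sqrt r)^{-1}$. ∎

### A.5 Theorems 3.1 and 3.3: Upper Bounds

If $k=n$, then $\hat A=A$, and all the claims hold. Let $k<n$.

Proposition A.3 supplies a coupling of $U^*(A-\hat A)U$ with $W\sim\mathrm{Wishart}(r,k-\varrho+r)$. Given $\Omega$, draw $W$ from its conditional law under this coupling. Then $0\preceq U^*(A-\hat A)U\preceq\tau_\varrho W^{-1}$ almost surely. On this event, Theorem A.1 with $B=\hat A$ gives
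$$\|A-\hat A_r\|\le\|A-[\![A]\!]_r\|+\tau_\varrho\|W^{-1}\|$$
for every unitarily invariant norm. This is the first claim of Theorem 3.3, and the case $\varrho=r$ is Theorem 3.1.

For (3.4), combine $\|W^{-1}\|\le\|I_r\|\,\|W^{-1}\|_\infty$ with Proposition A.4. For (3.3), use the comparison with $T_n$ instead, and note from (W2) that
$$\mathbb E\operatorname{tr}T_n=\frac rN\,\mathbb E\operatorname{tr}(\Gamma_2^*\Gamma_2)^{-1}=\frac{r}{n-\varrho}\cdot\frac{n-k}{k-\varrho-\alpha}.\qquad∎$$

### A.6 Theorem 3.2: Lower Bounds

Theorem 3.1 gives "$\le$" in both parts of (3.2). For the reverse inequalities, take $n=r+N>k$ and $L>1$, and consider
$$A_L=\operatorname{diag}(L\,I_r,\ N^{-1}I_N),\qquad\text{for which }\tau_r=1 .$$
Suppose first that $\operatorname{range}(\Omega)$ is uniform. By (A.9), with $\varrho=r$,
$$E=\Gamma\big(L^{-1}\Gamma_1^*\Gamma_1+N\,\Gamma_2^*\Gamma_2\big)^{-1}\Gamma^*.$$
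For almost every $\Gamma$, the matrix $E$ stays bounded as $L\to\infty$, and $E_{11}\to T_n$.

Since $A_L-\hat A_r\succeq E\succeq0$, every unitarily invariant norm satisfies
$$\xi(A_L)\ge\|E_{11}\|-\|I_N\|/N .$$
This estimate suffices when $\|I_N\|=o(N)$, which covers every Schatten $p$-norm with $p>1$.

For $p=1$, we have $\xi(A_L)=rL-\operatorname{tr}\hat A_r$. The matrix $\hat A$ is a bounded perturbation of $\operatorname{diag}(LI_r,0)$. First-order perturbation of its leading eigenvalue cluster gives
$$\operatorname{tr}\hat A_r=\operatorname{tr}\hat A_{11}+O(1/L)=rL-\operatorname{tr}E_{11}+O(1/L).$$
Hence $\xi(A_L)\to\|T_n\|_1$.

In either case, $\liminf_{L\to\infty}\xi(A_L)\ge\|T_n\|-\epsilon_N$ almost surely, for deterministic numbers $\epsilon_N\to0$. Fatou's lemma shows that the suprema in (3.2) are at least
$$\mathbb P\{\|T_n\|-\epsilon_N>t\}\qquad\text{and}\qquad\mathbb E\|T_n\|-\epsilon_N,$$
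respectively. Now let $n\to\infty$. Since $T_n\to W^{-1}$ in distribution, the portmanteau theorem and Fatou's lemma complete the proof of (3.2).

Finally, let $\Omega$ have any full-rank distribution, and draw an independent Haar matrix $V$. Approximating $VA_LV^*$ with the test matrix $\Omega$ is unitarily equivalent to approximating $A_L$ with $V^*\Omega$, whose range is uniform. The estimates above do not depend on how ties are broken in the truncation. They therefore hold on average over $V$, and the supremum over inputs is at least this average. ∎

## References

[1] W. N. Anderson and R. J. Duffin. Series and parallel addition of matrices. *J. Math. Anal. Appl.*, 1969.

[2] G. W. Anderson, A. Guionnet, and O. Zeitouni. *An Introduction to Random Matrices*. Cambridge, 2010.

[3] R. Bhatia. *Matrix Analysis*. Springer, 1997.

[4] K. R. Davidson and S. J. Szarek. Local operator theory, random matrices and Banach spaces. In *Handbook of the Geometry of Banach Spaces*, vol. I, 2001.

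[5] E. N. Epperly and R. J. Webber. Sharp analysis of sketched least squares and randomized low-rank approximation. arXiv:2605.19096, 2026.

[6] Z. Frangella, J. A. Tropp, and M. Udell. Randomized Nyström preconditioning. arXiv:2110.02820, 2021.

[7] A. Gittens. The spectral norm error of the naïve Nyström extension. arXiv:1110.5305, 2011.

[8] N. R. Goodman. Statistical analysis based on a certain multivariate complex Gaussian distribution (an introduction). *Ann. Math. Statist.*, 1963.

[9] M. Gu. Subspace iteration randomization and singular value problems. *SIAM J. Sci. Comput.*, 2015.

[10] N. Halko, P.-G. Martinsson, and J. A. Tropp. Finding structure with randomness. *SIAM Rev.*, 2011.

[11] O. Mangoubi and N. K. Vishnoi. Private covariance approximation and eigenvalue-gap bounds for complex Gaussian perturbations. arXiv:2306.16648, 2023.

[12] R. J. Muirhead. *Aspects of Multivariate Statistical Theory*. Wiley, 1982.

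[13] G. Da Prato and J. Zabczyk. *Ergodicity for Infinite Dimensional Systems*. Cambridge, 1996.

[14] D. Persson, N. Boullé, and D. Kressner. Randomized Nyström approximation of non-negative self-adjoint operators. arXiv:2404.00960, 2024.

[15] D. Persson, R. A. Meyer, and C. Musco. Algorithm-agnostic low-rank approximation of operator monotone matrix functions. arXiv:2311.14023, 2023.

[16] A. K. Saibaba. Randomized subspace iteration: Analysis of canonical angles and unitarily invariant norms. *SIAM J. Matrix Anal. Appl.*, 2019.

[17] J. A. Tropp and R. J. Webber. Randomized algorithms for low-rank matrix approximation: Design, analysis, and applications. arXiv:2306.12418, 2023.

[18] J. A. Tropp, A. Yurtsever, M. Udell, and V. Cevher. Fixed-rank approximation of a positive-semidefinite matrix from streaming data. arXiv:1706.05736, 2017.

[19] L.-C. Tsai. Infinite dimensional stochastic differential equations for Dyson's model. *Probab. Theory Related Fields*, 2016.

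[20] C. Wang and A. Townsend. Beyond singular value gaps in randomized subspace approximation. arXiv:2603.01191, 2026.

[21] R. Witten and E. Candès. Randomized algorithms for low-rank matrix factorizations: Sharp performance bounds. *Algorithmica*, 2015.

[22] *Stochastic monotonicity of noncentral Wishart eigenvalues*. Preprint, arXiv:2612.44485.
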